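# Tensor Club Sandwich: Exact Completion of CP Tensors with One Full-Rank Factor and Slices in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a low CP-rank tensor can be completed from a nearly optimal number of entries without being decomposed. Suppose an $n\times n\times n$ tensor is a sum of $r\le n$ rank-one terms, one factor matrix is incoherent and has full column rank, and the basis of one other mode is generic. Then a polynomial-time algorithm completes it exactly, with high probability, from $O(nr\log r)$ adaptively chosen noiseless entries. The other two factor matrices may have arbitrary linear dependencies, and computing the decomposition is NP-hard in this class. To our knowledge the best previous polynomial-time bound for exact completion was $O(nr+r^3)$. If the rank of the first factor is only $r-\Delta$, then $O(\Delta r^2\log r)$ further entries suffice. With generic bases in all modes we obtain nonadaptive and higher-order versions. Finally, efficiently completing all rank-$r$ tensors of side $r$ with generic slices from $r^{3-\epsilon}$ entries would give small arithmetic circuits certifying superlinear tensor rank. Conversely, such circuits of polynomial degree would give such an algorithm.

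## I. Introduction

Let $2\le r\le n$, and let $\mathcal T\in\mathbb R^{n\times n\times n}$ have a CP decomposition
$$\mathcal T=[\![A,B,C]\!]=\sum_{p=1}^r a_p\circ b_p\circ c_p, \tag{1}$$
where $a_p,b_p,c_p$ are the columns of the factor matrices $A,B,C\in\mathbb R^{n\times r}$. We want to reconstruct $\mathcal T$ exactly and efficiently from a few entries of our choice.

Cross methods [3], [4] use only the multilinear rank and read $O(nr+r^3)$ entries. The Tensor Sandwich of Haselby, Karnik and Iwen [1] reads $O(nr\log^2r)$, which is nearly the number of parameters. The difference matters once $r\gg\sqrt n$, and at $r=n$ it is the difference between about $n^2$ entries and the whole tensor. However, the sandwich works by computing the factors with Jennrich's algorithm. It therefore needs both $A$ and $B$ to have full column rank, and no two columns of $C$ to be proportional. We show that the smaller sample count does not depend on being able to find the factors.

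Write $\mathcal P_A$ for the orthogonal projection onto the column space of $A$. For an integer $\Delta\ge0$ and $\mu_0\in[1,n/r]$, let $\mathbb T(n,r,\Delta,\mu_0)$ be the class of tensors having a decomposition (1) in which

- **(a)** $\operatorname{rank}(A)\ge r-\Delta$, and
- **(b)** $\|\mathcal P_Ae_i\|_2^2\le\mu_0r/n$ for all $i\in[n]$.

Assumption (b) holds whenever the column space of $A$ has coherence at most $\mu_0$. Nothing is required of $B$ or $C$.

For $G\in\mathbb R^{n\times n}$, put $\mathcal T\times_3G=[\![A,B,GC]\!]$. Our guarantee holds for Lebesgue-almost every $G$, and this is what we mean by *slices in general position*. An invertible $G$ preserves every linear dependency among the columns of $C$, so this assumption does not make the factors generic. Algorithms use exact arithmetic and may draw Gaussian random numbers. Remark 1 treats rational inputs.

**Theorem 1.** *There is an adaptive randomized algorithm (Algorithm 1), using $\operatorname{poly}(n,\log(1/\delta))$ operations, with the following property. For every $\delta\in(0,1)$, every $\mathcal T\in\mathbb T(n,r,\Delta,\mu_0)$ and almost every $G$, with probability at least $1-\delta$ it completes $\mathcal T\times_3G$ exactly after observing at most*
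$$C_1\big(\mu_0nr\log(r/\delta)+\Delta r^2\log r\big)$$
*entries. Here $C_1$ is an absolute constant, and the algorithm need not know $\Delta$.*

The proof has three stages. First we complete three mode-3 slices (the bread) as matrices. Next we show that any $3t$ completed slices yield linear equations that hold for all the slices, and whose solution space has dimension only $O((nr+\Delta r^2)/t)$. Finally we complete the slices one at a time by solving these equations. The layers of the sandwich get thinner as we go, and their total cost is a harmonic sum.

For $\Delta\le n/r$ and bounded $\mu_0$, the count is within a logarithm of the $\Theta(nr)$ degrees of freedom. The algorithm does not produce the factors, and for good reason.

**Proposition 1.** *Given a rational tensor promised to lie in $\mathbb T(r,r,0,1)$, it is NP-hard to find a CP decomposition with $r$ terms.*

A known invertible change of basis can be undone, so it does not make decomposition easier.

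Some general position assumption is necessary for completion. The tensors $\sum_p e_p\circ e_{j_p}\circ e_{k_p}$ lie in $\mathbb T(n,n,0,1)$. Each of their $n$ mode-1 slices has one nonzero entry at an arbitrary location, and finding these takes $\Omega(n^3)$ queries.

If the bases of all modes are generic, we need neither adaptivity nor assumption (b).

**Theorem 2.** *Let $[\![A,B,C]\!]$ satisfy (a), and put*
$$\Omega=\{(i,j,k)\in[n]^3:\ ijk\le 36(nr+\Delta r^2)\},$$
*so that $|\Omega|=O((nr+\Delta r^2)\log^2n)$. For almost every $(G_1,G_2,G_3)$, a polynomial-time algorithm completes $[\![G_1A,G_2B,G_3C]\!]$ from its entries in $\Omega$ with probability one.*

These entries are rank-one linear measurements of $[\![A,B,C]\!]$. Taking the $G_i$ Gaussian, each tensor satisfying (a) is therefore recovered almost surely from $|\Omega|$ nonadaptive rank-one measurements, with no further assumption.

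At higher order the rank may exceed $n$.

**Theorem 3.** *Fix $d\ge3$. Let $\mathcal T\in(\mathbb R^n)^{\otimes d}$ have CP rank $r\ge2$, and suppose its unfolding with respect to some partition of the modes into two groups also has rank $r$. After almost every change of basis in the $d$ modes, a polynomial-time adaptive algorithm completes the tensor with probability one from $O((nr+r^2)\log^{d-1}r)$ entries.*

Our last result says what it would take to beat $r^3$ without assumption (a). An *$(m,r)$-equation* is a nonzero polynomial on $\mathbb R^{m\times m\times m}$ that vanishes on all tensors of CP rank at most $r$. An algorithm *completes rank $r$* if, for every $\mathcal T\in\mathbb R^{r\times r\times r}$ of CP rank at most $r$ and almost every $G$, it completes $\mathcal T\times_3G$ with positive probability. Algorithms here are computation trees whose steps are arithmetic operations, comparisons, random draws and entry queries.

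**Theorem 4.** *Let $m\le r$.*

1. *If an algorithm with $S$ steps completes rank $r$ from fewer than $m^3$ entries, then some $(m,r)$-equation has an arithmetic circuit of size $O(S+m^4)$.*
2. *Given a circuit of size at most $S$ for an $(m,r)$-equation of degree at most $S$, one can complete rank $r$, with probability one, from $3mr^2$ entries in $\operatorname{poly}(S,r)$ steps.*

Thus, apart from uniformity and the degree bound in part 2, efficient completion from $r^{3-\Omega(1)}$ entries is the same problem as finding efficiently computable equations for rank $m^{1+\Omega(1)}$. Such equations would be algebraic natural proofs [17], [18] of superlinear tensor rank lower bounds. To our knowledge none are known. Koszul–Young flattenings of polynomial size reach rank $(2-\epsilon)m$ [14], and linear flattenings cannot go beyond $O(m)$ [15], or indeed beyond $2m$ [16].

### A. Related Work

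The closest works are Tensor Sandwich [1] and its extension Tensor Deli [2], which obtains $O(nr\log r)$ adaptive samples and treats nonadaptive sampling and higher orders. From them we take the plan of completing a few slices first and recovering the others by linear solves. Both need two full-rank factors and a Kruskal rank condition on submatrices of $C$. Theorem 1 does not formally contain their results, since their condition on $C$ is explicit and they also return the factors.

Krishnamurthy and Singh [5] need no independence of the factors, but use $nr^{5/2}$ entries up to logarithms and coherence factors. Zhang [3] uses $O(nr+r^3)$ entries under rank conditions that hold in generic bases. Under uniform sampling, known efficient noise-tolerant methods need at least about $n^{3/2}$ entries [6]. Wedge sampling [7] brings this down to nearly $n$ for fixed rank, coherence and condition number.

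A tensor with one full-rank factor can be decomposed when the other factors are generic and not too small [8], [9]. The fiber sampling method of Sørensen and De Lathauwer [10] completes tensors under related conditions that make the decomposition recoverable. Proposition 1 indicates that this route cannot cover our class.

Several ingredients are classical. Section II-A is a version of adaptive matrix completion [5], [11]. Lemma 1 adapts an argument of Flanders [12]. The skew-symmetric map in Lemma 2 is a Koszul flattening [13], and Lemma 4 is the standard argument behind generic initial ideals [22]. Lower bound methods have been turned into learning algorithms for Boolean circuits [19] and for non-degenerate algebraic instances [14], [20]. Theorem 4 uses an arbitrary equation and makes no non-degeneracy assumption on the decomposition.

## II. Proof of Theorem 1

Let $\mathcal H$ be the span of the mode-3 slices of $\mathcal T$. A *sample* from a vector space is a list of independent Gaussian vectors, each with support equal to that space. The image of a sample under a fixed linear map is a sample from the image.

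Take $G$ standard Gaussian. The mode-3 slices $T_1,\dots,T_n$ of $\mathcal T\times_3G$ are then a sample from $\mathcal H$. By Fubini's theorem, whatever we prove almost surely in this setting holds, for almost every fixed $G$, with probability one over the draws of the algorithm.

A space of matrices has *type $(r,\Delta)$* if it is contained in $\{A\operatorname{diag}(w)B^T:w\in\mathbb R^r\}$ for some $A$ and $B$ with $r$ columns and $\dim\ker A\le\Delta$. Our $\mathcal H$ has this type, and the type is preserved by right multiplication by any fixed matrix. An *envelope* of a space is a linear subspace containing it.

### A. Completing three mode-3 slices

Draw $s=\lceil\mu_0r\ln(r/\delta)\rceil$ row indices independently and uniformly. Let $V_l$ consist of the vectors in the column space of $A$ that vanish at the first $l$ of these indices.

The numbers $\|\mathcal P_{V_l}e_i\|_2^2$ sum to $\dim V_l$, and by (b) each is at most $\mu_0r/n$. So a fraction at least $\dim V_l/(\mu_0r)$ of them are nonzero. Drawing one of those indices lowers the dimension, which gives
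$$\mathbb E\dim V_s\le r\left(1-\frac1{\mu_0r}\right)^s\le\delta .$$

Hence $V_s=0$ with probability at least $1-\delta$. In that case the columns of any slice satisfy exactly the same linear relations as their restrictions to the chosen rows. For $k\le3$ we read these rows of $T_k$, find at most $r$ columns spanning all the others, and read those columns. This completes the three slices from at most $3n(s+r)$ entries.

### B. Learning linear equations for the remaining slices

The first lemma transfers information from observed slices to unobserved ones. Let $\iota_l:Y\to Y^t$ be the inclusion as the $l$-th coordinate.

**Lemma 1.** *Let $L:\mathcal H\to\operatorname{Hom}(X,Y)$ be linear, with all spaces finite dimensional, and let $M_1,\dots,M_t$ be a sample from $\mathcal H$. Define $\mathbf Lx=(L(M_1)x,\dots,L(M_t)x)$ and*
$$K=\ker\mathbf L,\qquad D=\{y\in Y:\ \iota_l(y)\in\operatorname{im}\mathbf L\text{ for all }l\in[t]\}.$$
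*Then $\dim D\le\operatorname{rank}(\mathbf L)/t$. Almost surely, $L(M)K\subseteq D$ for every $M\in\mathcal H$.*

*Proof.* The dimension bound follows from $D^t\subseteq\operatorname{im}\mathbf L$.

The minors of $\mathbf L$ are polynomials on $\mathcal H^t$. So almost surely its rank $\rho$ is the largest attained by any tuple in $\mathcal H^t$. Assume this, and suppose that $y=\iota_l(L(M)x)\notin\operatorname{im}\mathbf L$ for some $x\in K$, $M\in\mathcal H$ and $l$.

Replacing $M_l$ by $M_l+\epsilon M$ changes $\mathbf L$ to $\mathbf L_\epsilon=\mathbf L+\epsilon\,\iota_lL(M)$, and $y=\mathbf L_\epsilon(x/\epsilon)$. Choose $x_1,\dots,x_\rho$ whose images form a basis of $\operatorname{im}\mathbf L$. For small $\epsilon\ne0$, the vectors $\mathbf L_\epsilon x_1,\dots,\mathbf L_\epsilon x_\rho,y$ are independent. This contradicts the maximality of $\rho$. ∎

Fix an integer $1\le t\le r$ and put $q=\lceil4r/t\rceil+1$. Then
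$$4r/t\le q-1\le5r/t,\qquad q\le6r/t. \tag{2}$$
The next lemma is the main step. For $\Delta=0$, it says that $q-1$ generic combinations of $q$ columns of a new slice determine all $q$ columns.

**Lemma 2.** *Let $\mathcal H\subseteq\mathbb R^{n_1\times q}$ have type $(r,\Delta)$. From a sample of size $2t$ one can compute, in polynomial time, a subspace $\mathcal Y$ with the following properties almost surely. It contains $\mathcal H$, and for almost every $v\in\mathbb R^q$,*
$$\dim\{z\in\mathbb R^{n_1}:\ zv^T\in\mathcal Y\}\le\Delta q .$$

*Proof.* Write $x\wedge y=xy^T-yx^T$. The matrices $A$ and $B$ from the definition of type appear only in the analysis.

*First set of equations.* Apply Lemma 1 to $M_1,\dots,M_t$ with
$$L(M)X=X^TM-M^TX,\qquad X\in\mathbb R^{n_1\times q},$$
which takes values in the skew-symmetric $q\times q$ matrices. Call the resulting spaces $K_1$ and $D_1$. For $M=A\operatorname{diag}(w)B^T$,
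$$L(M)X=\sum_pw_p\,(X^Ta_p)\wedge b_p. \tag{3}$$
This depends on $X$ only through $X^TA\in\mathbb R^{q\times r}$. So $\operatorname{rank}\mathbf L\le rq$ and $\dim D_1\le rq/t$.

Define the subspace
$$U=\{b\in\mathbb R^q:\ b\wedge v\in D_1\text{ for all }v\in\mathbb R^q\},$$
and let $u=\dim U$. The products $b\wedge v$ with $b\in U$ span a subspace of $D_1$ of dimension $\binom q2-\binom{q-u}2\ge u(q-1)/2$. By (2), it follows that $u\le q/2$.

*Second set of equations.* Condition on $M_1,\dots,M_t$, which fixes $U$. Apply Lemma 1 to $M_{t+1},\dots,M_{2t}$ with
$$L'(M)x=M^Tx+U\in\mathbb R^q/U,\qquad x\in\mathbb R^{n_1},$$
obtaining $K_2$ and $D_2$. The stacked map depends on $x$ only through $A^Tx$, so $\dim D_2\le r/t<q/4$. The preimage $U'$ of $D_2$ in $\mathbb R^q$ is therefore a proper subspace. Set
$$\mathcal Y=\{M:\ X^TM-M^TX\in D_1\ \ \forall X\in K_1,\quad M^Tx\in U'\ \ \forall x\in K_2\}.$$
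All these spaces are computed from the sample by linear algebra. By Lemma 1, $\mathcal H\subseteq\mathcal Y$ almost surely.

*The dimension bound.* Let $I=\{p:b_p\notin U\}$. Every $v$ outside a finite union of proper subspaces satisfies
$$v\notin U',\qquad b_p\wedge v\notin D_1\quad\text{for all }p\in I.$$
Fix such a $v$. Choose a linear functional $\ell$ vanishing on $D_1$ with $\ell_p:=\ell(b_p\wedge v)\ne0$ for all $p\in I$.

Suppose that $zv^T\in\mathcal Y$. If $x$ is orthogonal to every $a_p$ with $p\in I$, then $M^Tx\in U$ for all $M\in\mathcal H$, so $x\in K_2$. The second set of equations gives $\langle z,x\rangle v\in U'$, which forces $\langle z,x\rangle=0$. Consequently $z=A\zeta$ for some $\zeta\in\mathbb R^r$ supported on $I$.

Next consider
$$W=\{\omega\in\mathbb R^r:\ B\operatorname{diag}(\omega)\lambda=0\text{ for all }\lambda\in\ker A\}.$$
Each vector in a basis of $\ker A$ imposes $q$ equations, so $\dim W^\perp\le\Delta q$. For $\omega\in W$, the matrix $B\operatorname{diag}(\omega)$ vanishes on $\ker A$. Hence it equals $X^TA$ for some $X$, that is, $X^Ta_p=\omega_pb_p$ for all $p$.

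Since $b_p\wedge b_p=0$, equation (3) shows that $X\in K_1$. The first set of equations now gives
$$(X^Tz)\wedge v=\sum_{p\in I}\omega_p\zeta_p\,b_p\wedge v\in D_1 .$$
Applying $\ell$, we find that $(\ell_p\zeta_p)_p$ is orthogonal to every $\omega\in W$. Multiplication by $(\ell_p)$ is injective on vectors supported on $I$. So $\zeta$ lies in a subspace of dimension at most $\Delta q$ that does not depend on $z$, and the same is true of $z=A\zeta$. ∎

**Lemma 3.** *Let $\mathcal H\subseteq\mathbb R^{n_1\times m}$ have type $(r,\Delta)$. From a sample of size $2t$ one can compute, in polynomial time, a subspace that is almost surely an envelope of $\mathcal H$ of dimension at most $n_1(q-1)+m\Delta q$.*

*Proof.* We use induction on $m$. If $m<q$, return $\mathbb R^{n_1\times m}$.

Otherwise apply Lemma 2 to the first $q$ columns to obtain $\mathcal Y$. Draw an independent Gaussian $v\in\mathbb R^q$, and pad it with zeros to $\bar v\in\mathbb R^m$. Let the columns of $Q\in\mathbb R^{m\times(m-1)}$ span $\bar v^\perp$. Conditionally on $v$, the matrices $M_lQ$ are a sample from $\mathcal HQ$. Induction gives an envelope $\mathcal Z'$ of $\mathcal HQ$. Return
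$$\mathcal Z=\{M:\ M_{:,[q]}\in\mathcal Y,\ MQ\in\mathcal Z'\}\supseteq\mathcal H .$$
The kernel of $M\mapsto MQ$ on $\mathcal Z$ consists of the matrices $z\bar v^T$ with $zv^T\in\mathcal Y$. As $v$ is independent of $\mathcal Y$, Lemma 2 gives $\dim\mathcal Z\le\dim\mathcal Z'+\Delta q$ almost surely. ∎

**Proposition 2.** *Let $\mathcal H\subseteq\mathbb R^{n\times n}$ have type $(r,\Delta)$, and let $1\le t\le r$. From a sample of size $3t$ one can compute, in polynomial time, a subspace that is almost surely an envelope of $\mathcal H$ of dimension at most $6(nr+\Delta r^2)/t$.*

*Proof.* Apply Lemma 1 to the last $t$ matrices with $L(M)y=My$. The stacked map depends only on $B^Ty$, so its rank is at most $r$. Thus $K$ has codimension $m\le r$, and $\dim D\le r/t$.

Let the columns of $R\in\mathbb R^{n\times m}$ span a complement of $K$. The first $2t$ matrices are independent of $R$, so Lemma 3 gives an envelope $\mathcal Z'$ of $\mathcal HR$. Then
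$$\mathcal Z=\{M:\ MK\subseteq D,\ MR\in\mathcal Z'\}$$
contains $\mathcal H$ and has dimension at most $nr/t+n(q-1)+r\Delta q$. Now apply (2). ∎

### C. Completing the remaining slices

A matrix lying in a known subspace $\mathcal Z$ is determined by $\dim\mathcal Z$ of its entries. Gaussian elimination on a basis of $\mathcal Z$ finds suitable positions.

> **Algorithm 1: Tensor Club Sandwich**
>
> **Input:** $n,r,\mu_0,\delta$ and query access to the tensor.
>
> **Output:** the slices $T_1,\dots,T_n$.
>
> 1. Complete $T_k$ for $k\le3$ as in Section II-A.
> 2. For $k=4,\dots,n$:
>    - If $k\le r$, put $t=\lfloor(k-1)/3\rfloor$ and compute $\mathcal Z_k$ from $T_1,\dots,T_{3t}$ by Proposition 2. Otherwise put $\mathcal Z_k=\operatorname{span}(T_1,\dots,T_r)$.
>    - Find $\dim\mathcal Z_k$ positions whose entries determine a member of $\mathcal Z_k$.
>    - Query $T_k$ at these positions and solve for $T_k\in\mathcal Z_k$.

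Since $\dim\mathcal H\le r$, the first $r$ slices almost surely span $\mathcal H$. So if step 1 succeeds, induction on $k$ shows that almost surely every $\mathcal Z_k$ contains $\mathcal H$ and every slice is completed correctly.

Each value $t\le r/3$ occurs at most three times, and $\sum_{t\le r/3}1/t\le\ln r$. The number of entries observed is therefore at most
$$3n(s+r)+18(nr+\Delta r^2)\ln r+nr .$$
This proves Theorem 1. ∎

*Remark 1.* Each almost sure event above follows from the nonvanishing of polynomially many polynomials of degree $\operatorname{poly}(n)$. By the Schwartz–Zippel lemma, the entries of $G$ and of the vectors $v$ may instead be independent uniform integers with $O(\log(n/\delta))$ bits. This adds at most $\delta$ to the failure probability.

For rational $\mathcal T$ the algorithm then has polynomial bit complexity. Indeed, each space $\mathcal Y$ comes from a bounded number of kernel and image computations. Their inputs are true slices multiplied by $R$ and by at most $r$ small integer matrices $Q$.

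## III. Nonadaptive Sampling and Higher Orders

We use the cross formula: if a submatrix $F_{I,J}$ has the same rank as $F$, then
$$F=F_{:,J}(F_{I,J})^\dagger F_{I,:}. \tag{4}$$
We also need to know which entries determine a subspace in generic bases. Call $\Lambda\subseteq[n]^e$ a *staircase* if it is closed under decreasing any coordinate.

**Lemma 4.** *For every subspace $\mathcal Z\subseteq(\mathbb R^n)^{\otimes e}$ there is a staircase $\Lambda$ with $|\Lambda|=\dim\mathcal Z$ such that, for almost every $(G_1,\dots,G_e)$, restriction to $\Lambda$ is a bijection from $(G_1\otimes\dots\otimes G_e)\mathcal Z$ onto $\mathbb R^\Lambda$. In particular, the entries with $i_1\cdots i_e\le\dim\mathcal Z$ determine a member of this space.*

*Proof.* Borel's fixed point theorem states that a connected solvable algebraic group acting on a nonempty complex projective variety has a fixed point [21]. Apply it to the group of tuples of invertible upper triangular matrices, acting on the closure of the $\mathrm{GL}_n(\mathbb C)^e$-orbit of $\mathcal Z\otimes\mathbb C$ in the Grassmannian. Let $\mathcal Z_0$ be a fixed point.

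Diagonal matrices act on the coordinate tensors by distinct characters. So $\mathcal Z_0$ is spanned by coordinate tensors, indexed by some set $\Lambda$. Invariance under $e_i\mapsto e_i+e_{i-1}$ in each mode makes $\Lambda$ a staircase.

Bijectivity of restriction to $\Lambda$ is an open condition that holds at $\mathcal Z_0$, so it holds somewhere on the orbit. The corresponding determinant is thus a nonzero polynomial in the $G_l$, and it is nonzero at almost every real point. Finally, a staircase containing $(i_1,\dots,i_e)$ has at least $i_1\cdots i_e$ elements. ∎

### A. Proof of Theorem 2

Put $N=36(nr+\Delta r^2)$. Then $|\Omega|\le\sum_{j,k}N/(jk)\le N(1+\ln n)^2$. Take the $G_i$ Gaussian, and complete the slices $T_k$ of the transformed tensor in order.

For $k\le3$, the set $\Omega$ contains the first $r$ rows and columns of $T_k$. Their intersection almost surely has the same rank as $T_k$, so (4) applies.

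For $4\le k\le r$, draw independent Gaussian matrices $H_1,H_2\in\mathbb R^{n\times n}$. Apply Proposition 2, with $t=\lfloor(k-1)/3\rfloor\ge k/6$, to the matrices $H_1T_lH_2^T$, $l\le3t$. This gives a space $\mathcal Z'$ of dimension at most $N/k$ with
$$T_k\in H_1^{-1}\mathcal Z'H_2^{-T}.$$
For $i=1,2$, the space $\mathcal Z'$ depends on $G_i$ and $H_i$ only through $H_iG_i$, and the pair $(H_i^{-1},H_iG_i)$ has a joint density. Hence $(H_1^{-1},H_2^{-1})$ has a density conditionally on $\mathcal Z'$. By Lemma 4, the entries of $T_k$ with $ij\le N/k$ almost surely determine it.

For the remaining $k$, the earlier slices span the slice space, whose dimension is at most $r\le N/k$. Lemma 4, applied with $G_1$ and $G_2$, again shows that the entries in $\Omega$ suffice. ∎

### B. Proof of Theorem 3

We first prove the following claim. Let $\mathcal X\in\mathbb R^{n_1}\otimes(\mathbb R^n)^{\otimes e}$ have a CP decomposition with at most $r$ terms whose first factor has full column rank. After Gaussian changes of basis in its last $e$ modes, it can almost surely be completed from
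$$n_1n+O\big(e(n_1r\log r+nr)\big)$$
entries.

For $e=1$, read every entry. For $e>1$, discard any zero terms, slice along the last mode, and complete the first slice by induction.

Now condition on the changes of basis in all modes but the last. Viewed as $n_1\times n^{e-1}$ matrices $A\operatorname{diag}(w)B^T$, the slices are a sample from a space of type $(r,0)$. Almost surely the weights $w_p$ of the first slice are all nonzero. Its kernel is then $\ker B^T$, which lies in the kernel of every slice.

Select the lexicographically first set of columns forming a basis of the column space of the first slice. This set has size at most $r$, and it depends only on $\ker B^T$. It suffices to complete the other slices on these columns.

Read the selected columns of the second slice. For $3\le k\le r$, Lemma 3 with $t=\lfloor(k-1)/2\rfloor$ completes slice $k$ from at most $5n_1r/t$ entries. Each later slice lies in the span of the earlier ones and costs at most $r$ entries. Summing proves the claim.

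For the theorem, take all changes of basis Gaussian. Let $F$ be the unfolding of rank $r$, with rows indexed by $[n]^E$ and columns by $[n]^{E^c}$, where $E\subset[d]$. Then $F=PQ^T$, where $P$ and $Q$ are Khatri–Rao products of factor matrices. Both have $r$ columns, so both have full column rank.

Let $I$ and $J$ be the sets of row and column multi-indices whose coordinates have product at most $r$. Each has size at most $r(1+\ln r)^{d-2}$. By Lemma 4, $P_{I,:}$ and $Q_{J,:}$ almost surely have rank $r$.

Conditionally on the changes of basis in the modes of $E$, the claim applies to $F_{I,:}$ with $n_1=|I|$. By symmetry it applies to $F_{:,J}$. Since $F_{I,J}$ has rank $r$, formula (4) recovers $F$. The total cost is $O((nr+r^2)\log^{d-1}r)$. ∎

## IV. Decomposition and Tensor Rank Lower Bounds

### A. Proof of Proposition 1

We reduce from Partition: given $w\in\mathbb Z^m$ with $m\ge2$, find $x\in\{\pm1\}^m$ with $\langle w,x\rangle=0$. Let $\mathcal S$ be the linear space of matrices
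$$\begin{pmatrix}X&y\\x^T&h\end{pmatrix},\qquad X=X^T,\quad X_{11}=\dots=X_{mm},\quad\langle w,x\rangle=0,\quad x_1=y_1=h.$$

Its subspace $\{h=0\}$ is spanned by rank-one matrices. These are the matrices supported on the last row or the last column, together with the blocks $X=\sigma\sigma^T$ for $\sigma\in\{\pm1\}^m$.

A rank-one member with $h=1$ has $X=yx^T$. Symmetry gives $y=x$, and the diagonal condition gives $x\in\{\pm1\}^m$. So $x$ solves the instance. Conversely, a solution normalized by $x_1=1$ gives such a member.

Let $r=\dim\mathcal S\ge m+1$. Let $\mathcal T$ have a basis of $\mathcal S$ as its mode-1 slices, padded with zeros to size $r\times r\times r$. If the instance is solvable, $\mathcal S$ has a basis of rank-one matrices. Then $\mathcal T$ has a decomposition with $A$ invertible, so $\mathcal T\in\mathbb T(r,r,0,1)$.

In any $r$-term decomposition of $\mathcal T$, the matrices $b_pc_p^T$ span a space containing $\mathcal S$, so they form a basis of $\mathcal S$. One of them has $h\ne0$, and it reveals a solution. ∎

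### B. Proof of Theorem 4

*From an algorithm to an equation.* For $\mathcal X\in\mathbb R^{m\times m\times m}$, let $\Phi(\mathcal X)$ be obtained by padding with zeros to side $r$ and applying $\times_3G$. Run the algorithm on $\Phi([\![A,B,C]\!])$, where $A,B,C\in\mathbb R^{m\times r}$ are Gaussian.

There are finitely many computation paths. By Fubini's theorem we can fix an invertible $G$, the random draws and one path, so that the algorithm follows that path and succeeds on a set $\mathcal E$ of triples $(A,B,C)$ of positive measure.

The entries queried along this path form a list $\ell(\mathcal X)$ of fewer than $m^3$ linear forms. Since $\Phi$ is injective, some entry $f(\mathcal X)$ of $\Phi(\mathcal X)$ is not in their span. Tracking numerators and denominators, we write the output for this entry as $F_1(\ell)/F_2(\ell)$. Here $F_1$ and $F_2$ have division-free circuits of size $O(S)$, and the denominator is nonzero on $\mathcal E$. Set
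$$P(\mathcal X)=f(\mathcal X)F_2(\ell(\mathcal X))-F_1(\ell(\mathcal X)).$$

This polynomial is nonzero, because $f$ can be varied while $\ell$ is held at a value with $F_2(\ell)\neq0$. The polynomial $P([\![A,B,C]\!])$ vanishes on $\mathcal E$, hence identically. So $P$ is an $(m,r)$-equation. Each linear form has at most $m$ terms, which gives circuit size $O(S+m^4)$.

*From an equation to an algorithm.* Let $P$ be the equation, take $G$ Gaussian, and let $\mathcal H$ be the slice space. Read $T_1,\dots,T_m$ in full. Starting from $\mathcal Z=\mathbb R^{r\times r}$, we shrink an envelope $\mathcal Z$ of $\mathcal H$, without further queries, for as long as $\dim\mathcal Z>2(m-1)r$.

Draw fresh Gaussian $H_1,H_2\in\mathbb R^{m\times r}$ and put $\pi(M)=H_1MH_2^T$. A staircase in $[r]^2$ with more than $2(m-1)r$ elements contains $[m]^2$. So Lemma 4 gives $\pi(\mathcal Z)=\mathbb R^{m\times m}$ almost surely.

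Conditionally on $\pi$, the known tensor $\mathcal X=(\pi T_1,\dots,\pi T_m)$ is a Gaussian vector with support $\mathcal V=(\pi\mathcal H)^m$. Every tensor in $\mathcal V$ has CP rank at most $r$, so $P$ vanishes on $\mathcal V$. Let $\nu\ge1$ be the least order of a partial derivative of $P$ that does not vanish identically on $\mathcal V$.

Draw a Gaussian direction $\mathcal W\in\mathbb R^{m\times m\times m}$. The directional derivative $\partial_{\mathcal W}^{\nu-1}P$ vanishes on $\mathcal V$, so
$$\mathcal N=\nabla\big(\partial_{\mathcal W}^{\nu-1}P\big)(\mathcal X)$$
is orthogonal to $\mathcal V$. Almost surely $\mathcal N\ne0$, because $\langle\mathcal N,\mathcal W\rangle=\partial_{\mathcal W}^\nu P(\mathcal X)$ is a nonzero polynomial on $\mathcal V\times\mathbb R^{m\times m\times m}$.

By the choice of $\nu$, the lowest nonzero coefficient of $\tau\mapsto\nabla P(\mathcal X+\tau\mathcal W)$ is $\mathcal N/(\nu-1)!$. We compute it by differentiating the circuit and interpolating at $S+1$ points.

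Any nonzero slice $Z$ of $\mathcal N$ is orthogonal to $\pi\mathcal H$. Therefore
$$\{M\in\mathcal Z:\ \langle Z,\pi M\rangle=0\}$$
is again an envelope. It is strictly smaller than $\mathcal Z$, since $\pi$ maps $\mathcal Z$ onto $\mathbb R^{m\times m}$.

After at most $r^2$ repetitions, $\dim\mathcal Z\le2(m-1)r$. Completing every remaining slice within $\mathcal Z$ brings the total to at most $mr^2+2(m-1)r^2\le3mr^2$ entries. ∎

## V. Conclusions and Future Work

When the slices are in general position, one incoherent factor of full column rank suffices for exact polynomial-time completion from $O(nr\log r)$ entries. This holds although the decomposition may be non-unique or NP-hard to find. Beating $r^3$ by a polynomial factor with no rank assumption would require efficient equations for superlinear tensor rank.

Three questions remain. First, our analysis uses exact ranks and kernels, and we make no claim about noise or numerical performance. A quantitative form of Lemma 1 would be the first step toward a stable version. Second, general position cannot simply be dropped, but one might replace it by a random ordering of the slices if only most entries need to be recovered. Third, we do not know whether the term $\Delta r^2$ can be reduced when $\Delta$ is much smaller than $r$.
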